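\documentclass[conference]{IEEEtran}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Ps}{P_{\rm sep}}
\newcommand{\Pj}{P_{\rm joint}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A Distortion Threshold for Separate Coding in Broadcasting Gauss--Markov Sources\\ to Many Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power lost by separate source-channel coding is studied for $K$ Gaussian sources with covariances $\rho^{|i-j|}$, $0<\rho<1$, sent over a Gaussian broadcast channel whose $i$th weakest receiver wants the $i$th source within a common distortion $D<1$. For every bandwidth ratio, the ratio of separate to joint power, maximized over the noise levels, is shown to be bounded in $K$ if and only if $D\le(1-\rho)/(1+\rho)$. Above this threshold it grows polynomially. As a consequence, over all source covariances within any fixed spectral distance of the identity, the worst-case ratio is $K^{1-o(1)}$, although it equals $1$ for independent sources. The lower bounds use a joint code built from random polynomials.
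\end{abstract}

\section{Introduction}
Suppose that correlated Gaussian sources are sent over a Gaussian broadcast channel, one source for each receiver. For two receivers and matched bandwidth, the optimum is attained by uncoded transmission \cite{BLT} or by a hybrid digital/analog code \cite{TDS}. Outer bounds and hybrid schemes for two receivers, including mismatched bandwidth and vector sources, appear in \cite{SV,BAL,SCT,KT}.

Gao and Tuncel \cite{GT,GT2} asked how much is lost by the simpler design that combines successive source coding \cite{NT} with a broadcast channel code. They measured the loss by the ratio of the powers needed for given distortions. Theorem 2 of \cite{GT} bounds this ratio, uniformly in the noise levels, when $(1-D_1)(1-D_2)\ge\rho^2$. In terms of the source covariance $\mathbf C$, this condition is
\begin{equation}
\mathbf C\succeq\diag(D_1,\dots,D_K) \label{eq:low}
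\end{equation}
with $K=2$. They also observed numerically that the loss is small everywhere when the correlation is weak, and attributed this to the optimality of separation for independent sources.

For $K$ receivers, comparison with the point-to-point bounds, as done for a common source in \cite{TDS2}, shows that the ratio never exceeds $K$. With two receivers, therefore, (\ref{eq:low}) can affect only a constant. The factor $K$ is approached at matched bandwidth when all receivers want the same source at widely different distortions. Widely different distortions also cause the linear loss found, in another measure, in \cite{ACT}. These examples do not apply to distinct, weakly correlated sources wanted at equal quality.

In this paper, we take $\mathbf C=(\rho^{|i-j|})$, with the receivers ordered by channel quality, and a common distortion $D$. Then (\ref{eq:low}) holds for all $K$ exactly when $D\le(1-\rho)/(1+\rho)$. We show that this is precisely the range in which the guarantee of \cite{GT} extends to a bound independent of $K$. Beyond it, at every bandwidth ratio, suitable noise levels make the loss polynomial in $K$. We then show that covariances arbitrarily close to the identity can force a loss of $K^{1-o(1)}$. To our knowledge, no unbounded loss was known for well-conditioned sources.

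Section II gives the model and the known bounds. The results are proved in Section III, with four lemmas deferred to the appendices, and are compared with earlier ones in Section IV.

\section{Preliminaries}
The sources $(S_1^k,\dots,S_K^k)$ are i.i.d.\ in time with law $\mathcal N(0,\mathbf C)$, where $\mathbf C\succ0$ has unit diagonal. They are encoded into $U^n$ with $E\|U^n\|^2\le nP$. Receiver $i$ observes $V_i^n=U^n+W_i^n$, where $W_i^n$ is white Gaussian noise of variance $N_i$, and outputs $\hat S_i^k$. We assume $N_1\ge\dots\ge N_K>0$ and may take the channel to be physically degraded. Put $N_{K+1}=0$ and $\Delta_i=N_i-N_{i+1}$. Logarithms are natural.

Fix $\kappa>0$ and $D_i\in(0,1)$. Let $\Pj$ be the infimum of $P$ over sequences of codes with $n/k\to\kappa$ and $\limsup\frac1kE\|S_i^k-\hat S_i^k\|^2\le D_i$ for all $i$. Randomized codes may be used, since time sharing among deterministic codes matches their power and distortions.

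A separate code produces $K$ messages at rates $R_1,\dots,R_K$ per source symbol, and receiver $i$ reconstructs from the first $i$ of them. The rates must lie in the capacity region \cite{Ber}, \cite[eq.~(22)]{TDS2},
\begin{equation}
P+N_1\ge\sum_i\Delta_i\,e^{2(R_1+\dots+R_i)/\kappa}. \label{eq:cap}
\end{equation}
The resulting infimum of $P$ is $\Ps$.

The following outer bound combines the arguments of \cite{TDS2} and \cite[Cor.~1]{SCT}. For every $\mathbf B\succeq0$,
\begin{equation}
\Pj+N_1\ge\sum_i\Delta_i\left[\frac{\det(\mathbf C+\mathbf B)_{[1,i]}}{\prod_{j\le i}(D_j+\mathbf B(j,j))}\right]^{1/\kappa}, \label{eq:outer}
\end{equation}
where the subscript selects a principal submatrix. To see this, let $T_j=S_j^k+Z_j^k$, with $Z\sim\mathcal N(0,\mathbf B)$ i.i.d.\ in time and independent of everything else. Let $e_i$ and $e_i'$ be the entropy powers of $V_i^n$ given $T_{<i}$ and given $T_{\le i}$. Then $e_1\le P+N_1$ and $e_i=e_i'\exp(\frac2nI(T_i;V_i^n|T_{<i}))$. The entropy power inequality gives $e_i'\ge e_{i+1}+\Delta_i$, with $e_{K+1}=0$. Now unroll the recursion and use
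\[
\sum_{j\le i}I(T_j;V_j^n|T_{<j})\ge h(T_{\le i})-\sum_{j\le i}h(T_j-\hat S_j^k).
\]
For $K=2$ and $\mathbf B=0$, (\ref{eq:outer}) is the bound used in \cite[Thm.~2]{GT}.

We call $\mathbf C=\Theta_0\succeq\Theta_1\succeq\dots\succeq\Theta_K\succ0$ a \emph{chain}. It is \emph{admissible} if $\Theta_i(i,i)\le D_i$ for all $i\ge1$. Put
\[
\ell(\Theta)=\log(\det\mathbf C/\det\Theta).
\]
This function is convex. It does not increase when $\mathbf C$ and $\Theta$ are replaced by corresponding principal submatrices, because $\ell(\Theta)=2I(G+Z;G)$ for independent Gaussian vectors $G,Z$ with covariances $\mathbf C-\Theta$ and $\Theta$.

The \emph{Gauss--Markov covariance} is $\mathbf C_K=(\rho^{|i-j|})_{i,j\le K}$, $0<\rho<1$. Its determinant is $(1-\rho^2)^{K-1}$, and its spectral density
\[
f(\omega)=\frac{1-\rho^2}{1-2\rho\cos\omega+\rho^2}
\]
decreases on $[0,\pi]$ from $1/d$ to $d$, where
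\[
d=\frac{1-\rho}{1+\rho}.
\]
Write $\av g=\frac1{2\pi}\int_{-\pi}^\pi g$, so that $\av{\log f}=\log(1-\rho^2)$. Let $\mathbf T_m(g)$ be the $m\times m$ Toeplitz matrix with symbol $g$. Its extreme eigenvalues lie in $[\min g,\max g]$ and tend to the endpoints as $m\to\infty$. For $g>0$ we have $\log\det\mathbf T_m(g)\ge m\av{\log g}$ \cite{GS}.

For $\mathbf C=\mathbf C_K$ and $D_1=\dots=D_K=D$, define
\[
\Gamma_K(D)=\sup_{N_1\ge\dots\ge N_K>0}\frac{\Ps}{\Pj}.
\]

\section{Main Results}
We first record the power of separate coding and the factor $K$. Both follow from standard arguments.

\begin{lemma}\label{lem:sep}
For any $\mathbf C$,
\begin{equation}
\Ps+N_1=\inf\sum_i\Delta_i\,e^{\ell(\Theta_i)/\kappa}, \label{eq:sep}
\end{equation}
where the infimum is over admissible chains. Moreover,
\begin{equation}
\Ps/\Pj\le\sum_i\Delta_i/N_i\le K. \label{eq:K}
\end{equation}
\end{lemma}
\begin{IEEEproof}
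Given a chain, write the source vector as
\begin{equation}
S=G_1+\dots+G_K+Z, \label{eq:layers}
\end{equation}
with independent Gaussian terms of covariances $\Theta_{j-1}-\Theta_j$ and $\Theta_K$. Successive refinement \cite{Rim} with descriptions $G_1,\dots,G_K$ achieves $R_1+\dots+R_i=\ell(\Theta_i)/2$ and distortions $\Theta_i(i,i)$.

Conversely, for any code let $\Theta_i$ be the time-averaged error covariance of the conditional mean of the source vector at receiver $i$. These matrices form a chain, and receiver $i$ has at least $k\ell(\Theta_i)/2$ nats of information about the sources. Chains with bounded $\ell(\Theta_K)$ form a compact set, so a sequence of codes yields an admissible limit chain. For separate codes, (\ref{eq:cap}) then gives (\ref{eq:sep}). For joint codes, $e^{\ell(\Theta_i)/\kappa}\le1+P/N_i$, and substitution in (\ref{eq:sep}) gives (\ref{eq:K}).
\end{IEEEproof}

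Up to the threshold, the dependence on $K$ can be removed.

\begin{theorem}\label{thm:low}
Let $\mathbf C=\mathbf C_K$ and $D_i\le d$ for all $i$. For all $K$, $\kappa$ and noise levels,
\[
\frac{\Ps}{\Pj}\le\frac{(1+\rho)^{1/\kappa}-d^{1/\kappa}}{1-d^{1/\kappa}}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\mathbf M_j$ be the covariance of $Y_1,\dots,Y_j$, where $Y_1$ has variance $1-\rho$ and $Y_{t+1}=\rho Y_t+E_t$, with independent $E_t$ of variance $1-\rho^2$. Clearly $\mathbf C_K\succeq\mathbf M_K$ and $\mathbf M_1\ge d$. For $j\ge2$, the leading $2\times2$ block of $\mathbf M_j-(d\oplus\mathbf M_{j-1})$ is
\[
\rho(1-\rho)\begin{bmatrix}(1+\rho)^{-1}&1\\1&1+\rho\end{bmatrix}\succeq0.
\]
In both matrices, the later coordinates are generated from the second by the same recursion. Hence $\mathbf M_j\succeq d\oplus\mathbf M_{j-1}$, and
$\Theta_i=\diag(D_1,\dots,D_i)\oplus\mathbf M_{K-i}$, $i\ge1$, is an admissible chain.

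Let $g_i=(1-\rho^2)^{i-1}/\prod_{j\le i}D_j$ and $y=\sum_i\Delta_ig_i^{1/\kappa}$. Since $\det\mathbf M_j=(1-\rho)(1-\rho^2)^{j-1}$, we have $e^{\ell(\Theta_i)}\le(1+\rho)g_i$. By (\ref{eq:sep}), and by (\ref{eq:outer}) with $\mathbf B=0$,
\[
\frac{\Ps}{\Pj}\le\frac{(1+\rho)^{1/\kappa}y-N_1}{y-N_1}.
\]
The right side decreases in $y$. Finally, $d\le1-\rho^2$ gives $g_i\ge1/d$, so $y\ge N_1d^{-1/\kappa}$.
\end{IEEEproof}

To show that the threshold cannot be raised, we need a joint code. Separate coding pays for the sum of the $K$ terms in (\ref{eq:sep}). The following code avoids the sum, but it delivers each layer with a small error.

\begin{lemma}\label{lem:code}
Take any chain with $\mathbf C\preceq\Lambda\mathbf I$ and $\Theta_K\succeq\lambda\mathbf I$, $\lambda>0$, and let $A=8e^{22\Lambda/\lambda}$. For every $\kappa>0$ and $P>0$, joint codes of power $P$ simultaneously achieve the distortions
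\[
\Theta_i(i,i)+\frac{AN_i}{P}\sum_{j\le i}e^{\ell(\Theta_j)/\kappa}\,(\Theta_{j-1}-\Theta_j)(i,i).
\]
\end{lemma}

The proof is in Appendix A. What matters is that $A$ does not depend on $K$.

Now fix $D\in(d,1)$. Define the reverse water-filling level $\theta$, the band edge $\omega_0\in(0,\pi)$ and the rate $R>0$ by
\[
\av{\min(f,\theta)}=D,\quad f(\omega_0)=\theta,\quad R=\tfrac12\av{\log^+(f/\theta)}.
\]
Put $r=e^{-R/\kappa}$, $\mu=(1/f-1/\theta)^+$, and
\begin{equation}
\beta=\frac2\pi\arctan\Big(\frac{1-r}{1+r}\cot\frac{\omega_0}2\Big)\in(0,1). \label{eq:beta}
\end{equation}
An \emph{$m$-chain} is an admissible chain for $\mathbf C_m$ with all $D_i=D$. Its \emph{excesses} are $x_i=\ell(\Theta_i)-2Ri$. Let $\xi(m)$ be the infimum of $\frac1m\sum_{i=1}^mx_i$ over all $m$-chains. Below, $c$ denotes positive constants that depend only on $(\rho,D)$.

\begin{lemma}\label{lem:excess}
(a) If $0\prec\Theta\preceq\mathbf C_m$, then
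\[
\ell(\Theta)\ge2Rm-c+\frac{mD-\tr\Theta}{\theta}+\tr[\mathbf T_m(\mu)(\mathbf C_m-\Theta)].
\]
In particular, every excess of every $m$-chain is at least $-c$.

(b) For $m\ge2$, some $m$-chain has $\Theta_m\succeq\frac d2\mathbf I$ and $\max_ix_i\le c\log m$.
\end{lemma}

The power of separate coding will be bounded below through the mean excess, and that of the joint code above through the largest excess. The next lemma brings the two together.

\begin{lemma}\label{lem:flat}
Fix $\eta\in(0,\frac12)$. For all large $K$, there are $m\in[K^{1-\eta},K)$ and an $m$-chain with $\Theta_m\succeq\frac{\eta d}2\mathbf I$ and
\[
\max_ix_i\le\xi(m)+c\eta\log K.
\]
\end{lemma}

Above the threshold, an efficient source code produces reconstructions that are nearly band-limited in the receiver index. Such a sequence is predictable from its past. Receiver $i$ therefore takes little from the last few layers it uses, and those are the layers that Lemma \ref{lem:code} delivers worst.

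\begin{lemma}\label{lem:lag}
Fix $\eta,c'>0$. For all large $m$, every $m$-chain with $x_m\le c'\log m$ satisfies $\sum_{i=1}^mL_i\le m^{1-\beta+\eta}$, where
\[
L_i=\sum_{j\le i}r^{2(i-j)}(\Theta_{j-1}-\Theta_j)(i,i).
\]
\end{lemma}

These three lemmas are proved in Appendices B--D. They lead to our main result.

\begin{theorem}\label{thm:high}
For every $\rho\in(0,1)$, $\kappa>0$ and $D\in(d,1)$, as $K\to\infty$,
\[
K^{\beta-o(1)}\le\Gamma_K(D)\le\min\Big\{K,\ \frac{K^{c/\kappa}}{1-r^2}\Big\}.
\]
Hence, for $D\in(0,1)$, $\sup_K\Gamma_K(D)<\infty$ if and only if $D\le(1-\rho)/(1+\rho)$.
\end{theorem}
\begin{IEEEproof}
For the upper bound, take $\mathbf B=\mathbf T_K((\theta-f)^+)$ in (\ref{eq:outer}). Then $D+\mathbf B(j,j)=\theta$ and $\det(\mathbf C+\mathbf B)_{[1,i]}\ge\theta^ie^{2Ri}$. With $y=\sum_i\Delta_ir^{-2i}$, this gives $\Pj\ge y-N_1\ge(1-r^2)y$. Lemma \ref{lem:excess}(b) gives $\Ps\le K^{c/\kappa}y$, and the bound $K$ is (\ref{eq:K}).

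For the lower bound, fix $0<\eta<\min(\beta,\frac12)$ and take $m$ and the chain of Lemma \ref{lem:flat}. Let $N_i=r^{2i}$ for $i\le m$. The other receivers have a common noise level, at most $r^2N_m$, which is chosen below.

\emph{Separate coding.} Restricting $\Theta_1,\dots,\Theta_m$ of any admissible chain to the first $m$ sources gives an $m$-chain. So (\ref{eq:sep}) and Jensen's inequality yield
\begin{equation}
\Ps+N_1\ge(1-r^2)\,m\,e^{\xi(m)/\kappa}. \label{eq:seplow}
\end{equation}

\emph{Joint coding.} Put $\lambda=\eta d/2$, $x=\xi(m)+c\eta\log K$ and $H=m^{1-\beta+\eta}$. Since $x=O(\log m)$, Lemma \ref{lem:lag} applies, and the numbers $\delta_i=\lambda L_i/(2H)$ sum to at most $\lambda/2$. To make room for the error in Lemma \ref{lem:code}, define the chain
\[
\Theta_i'=\Theta_i-\diag(\delta_1,\dots,\delta_i,0,\dots,0).
\]
It satisfies $\Theta_i'\succeq\frac\lambda2\mathbf I$, and therefore
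\[
\ell(\Theta_i')\le\ell(\Theta_i)+\frac2\lambda\sum_j\delta_j\le2Ri+x+1.
\]
Extend it to all $K$ sources by
\[
(\Theta_i'')^{-1}=\begin{cases}\mathbf C_K^{-1}+\big[((\Theta_i')^{-1}-\mathbf C_m^{-1})\oplus0\big],&i\le m,\\[2pt] (\Theta_m'')^{-1}+(2/D)\mathbf I,&i>m.\end{cases}
\]
For $i\le m$, the Schur complement formula shows that $\Theta_i''$ has leading block $\Theta_i'$ and the same value of $\ell$. Also $(\Theta_K'')^{-1}\preceq(1/d+2/\lambda+2/D)\mathbf I$. So Lemma \ref{lem:code} applies to this chain with $A$ independent of $K$.

Since $L_i=2H\delta_i/\lambda$, the distortion of receiver $i\le m$ is at most
\[
D-\delta_i+\frac{Ae^{(x+1)/\kappa}}{P}(L_i+\delta_i)=D
\]
when
\begin{equation}
P=Ae^{(x+1)/\kappa}(2H/\lambda+1). \label{eq:jointup}
\end{equation}
The distortion of receiver $i>m$ is at most $D/2$ plus a multiple of $N_i$. We choose $N_i$ so small that it is below $D$.

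Divide (\ref{eq:seplow}) by (\ref{eq:jointup}), using $N_1<1$ and $\xi(m)\ge-c$. The factors $e^{\xi(m)/\kappa}$ cancel, leaving
\[
\liminf_{K\to\infty}\frac{\log\Gamma_K(D)}{\log K}\ge(1-\eta)(\beta-\eta)-\frac{c\eta}\kappa.
\]
Let $\eta\to0$. The last assertion follows with Theorem \ref{thm:low}.
\end{IEEEproof}

\begin{remark}
The smallest eigenvalue of $\mathbf C_K$ decreases to $d$. For this family, the loss is thus bounded in $K$ exactly when condition (\ref{eq:low}) of \cite{GT} holds for every $K$.
\end{remark}

If $\mathbf C=\mathbf I$, then (\ref{eq:outer}) and (\ref{eq:sep}) give $\Ps=\Pj$. The next theorem shows that near the identity, the exponent of $K$ in (\ref{eq:K}) nevertheless cannot be lowered.

\begin{theorem}\label{thm:near}
Fix $\kappa>0$ and $\epsilon\in(0,1)$. The supremum of $\Ps/\Pj$ over all $K\times K$ unit-diagonal covariances with eigenvalues in $[1-\epsilon,1+\epsilon]$, all noise levels and all common distortions $D$ is $K^{1-o(1)}$.
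\end{theorem}
\begin{IEEEproof}
The upper bound is (\ref{eq:K}). Choose $\rho>0$ with $[d,1/d]\subset[1-\epsilon,1+\epsilon]$. By (\ref{eq:beta}), $\beta\to1-\omega_0/\pi$ as the bandwidth ratio tends to $0$, and $\omega_0\to0$ as $D\to1$. So we can fix $D$ and an integer $b$ for which $\beta$, computed at bandwidth ratio $\kappa/b$, is as close to $1$ as we wish.

Take the system in the proof of Theorem \ref{thm:high}, with $K'=\lceil K/b\rceil$ receivers and bandwidth ratio $\kappa/b$. Form $b$ independent copies of its sources, each with its own receivers at the same noise levels, and send them all over one channel at ratio $\kappa$. Delete fewer than $b$ copies of the last source and receiver, so that $K$ remain. The eigenvalues of the covariance lie in $[d,1/d]$.

The joint code treats the $b$ copies as one block of length $bk$, simulating the deleted sources. Time sharing over cyclic orders of the copies equalizes their distortions. So the power (\ref{eq:jointup}), at ratio $\kappa/b$, still suffices.

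For separate coding, take any admissible chain and consider its matrix at the last copy of receiver $i$, for each $i\le m<K'$. The blocks belonging to the first $m$ sources of any one copy form an $m$-chain. By Fischer's determinant inequality, $\ell$ is at least the sum of its values on the $b$ blocks. So (\ref{eq:seplow}), at ratio $\kappa/b$, still holds. The ratio is therefore at least $K^{\beta-o(1)}$.
\end{IEEEproof}

\section{Performance Comparison}
\subsection{Below the threshold}
At matched bandwidth, Theorem \ref{thm:low} gives $\Ps/\Pj\le(3+\rho)/2<2$ for any number of receivers, in place of the factor $K$ in (\ref{eq:K}). For $\rho=0.8$ and $\kappa=0.3$, the parameters of \cite[Fig.~2]{GT}, the threshold is $1/9$ and the bound is about $7.1$. The gain over \cite{GT} is the independence of $K$. We do not claim a better constant for $K=2$.

\subsection{Above the threshold}
For the same parameters, $\omega_0=\pi/4$ corresponds to $D\approx0.34$, $R\approx0.154$ and $\beta\approx0.35$. For fixed $(\rho,D)$ and large $\kappa$,
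\[
\beta\sim\frac{R\cot(\omega_0/2)}{\pi\kappa},
\]
so the lower and upper exponents in Theorem \ref{thm:high} have the same order in $\kappa$.

For comparison, suppose all receivers want one source and $\kappa=1$. Uncoded transmission attains $D_i=N_i/(P+N_i)$, while by (\ref{eq:cap}) separation needs power $P\sum_i\Delta_i/N_i$, which can approach $KP$. Theorem \ref{thm:near} reaches the same exponent with nearly independent sources and equal distortions, at every bandwidth ratio.

Our lower bounds are asymptotic, and the constant $A$ is very large. The examples also use widely spread noise levels. A wide spread is unavoidable, since (\ref{eq:K}) implies $\Ps/\Pj\le1+\log(N_1/N_K)$.

\section{Conclusion}
For Gauss--Markov sources with a common distortion, the worst-case power loss of separate coding is bounded in the number of receivers exactly in the low-distortion range suggested by \cite{GT}. Outside that range it is polynomial, however weak the correlation. Over all covariances near the identity, the growth exponent is $1$. The exact exponent for a fixed $(\rho,D,\kappa)$ remains open.

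\appendices
\section{Proof of Lemma \ref{lem:code}}
Gaussian random polynomials were used as encoders in \cite{Fyo,Bereyhi}. Here they serve as decoders, and the encoder samples from a posterior, as in the likelihood encoder \cite{SCP}.

\emph{Step 1: The polynomials.} By linear interpolation, refine the chain to $\mathbf C=\Phi_0\succeq\dots\succeq\Phi_M=\Theta_K$ so that $\ell_a=\ell(\Phi_a)$ has increments at most $\kappa$. Put $\mathbf Q_a=\Phi_{a-1}-\Phi_a$, $p_*=A/2$ and $p(u)=p_*e^{u/\kappa}$. Let $p_a$ be the least even integer not below $p(\ell_a)$. Then $p_a\le Ae^{\ell_a/\kappa}$, and
\begin{equation}
p(u)\le p_a\le2e\,p(u)\quad\text{for }u\in[\ell_{a-1},\ell_a]. \label{eq:deg}
\end{equation}
For a unit vector $v\in\mathbb R^n$, let $F_a(v)$ be $\mathbf Q_a^{1/2}$ times a $K\times k$ matrix whose entries are inner products of $v^{\otimes p_a}$ with independent standard Gaussian tensors. The fields $F_1,\dots,F_M$ are independent and have i.i.d.\ columns. A column of $F_a$ has cross-covariance $(v\cdot v')^{p_a}\mathbf Q_a$ between the points $v$ and $v'$. Write $F=(F_1,\dots,F_M)$.

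Independently of $F$, let $X$ be uniform on the unit sphere, and let $Z$ be independent of both with i.i.d.\ $\mathcal N(0,\Phi_M)$ columns. Set
\[
S'=\sum_aF_a(X)+Z,
\]
and let $\nu_F$ be the density of $S'$ given $F$. Let $\gamma_\Sigma$ be the density of $k$ i.i.d.\ $\mathcal N(0,\Sigma)$ columns. Steps 2 and 3 prove that
\begin{equation}
E\,D(\nu_F\|\gamma_{\mathbf C})=o(k)\quad\text{for }n=\lceil\kappa k\rceil+3. \label{eq:KL}
\end{equation}

\emph{Step 2: Reduction to one variable.} Let $q$ be the inner product of $X$ with an independent copy $X'$. Put $t_a=q^{p_a}$ and $\Sigma_q=\mathbf C-\sum_at_a^2\mathbf Q_a\succeq\lambda\mathbf I$. Given $X$, $X'$ and $F_a(X)$, the matrix $F_a(X')$ is Gaussian with mean $t_aF_a(X)$ and column covariance $(1-t_a^2)\mathbf Q_a$. Jensen's inequality, applied conditionally on $X$, $Z$ and all $F_a(X)$, therefore gives
\[
E\log\frac{\nu_F(S')}{\gamma_{\mathbf C}(S')}\le E\log E_q\frac{\gamma_{\Sigma_q}(S'-\sum_at_aF_a(X))}{\gamma_{\mathbf C}(S')}.
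\]
For fixed $q$, the columns of $S'-\sum_at_aF_a(X)$ have covariance $\Sigma_q-2\sum_at_a(1-t_a)\mathbf Q_a$. So the logarithm of the last fraction has mean $\frac k2J(q)$, where
\begin{equation}
J(q)=\ell(\Sigma_q)+2\sum_at_a(1-t_a)\tr(\Sigma_q^{-1}\mathbf Q_a). \label{eq:J}
\end{equation}
Its deviation from the mean is $k$ times a linear function of the centered empirical second moments of the $k$ i.i.d.\ columns of $(F_1(X),\dots,F_M(X),Z)$. The coefficients are bounded uniformly in $q$ and $k$. The supremum of the deviation over $q$ thus has expectation $O(\sqrt k)$, and
\[
E\,D(\nu_F\|\gamma_{\mathbf C})\le O(\sqrt k)+\log E_qe^{kJ(q)/2}.
\]
The density of $q$ is at most $\sqrt n(1-q^2)^{(n-3)/2}$. Hence (\ref{eq:KL}) follows once we show
\begin{equation}
J(q)\le-\kappa\log(1-q^2). \label{eq:Jbound}
\end{equation}

\emph{Step 3: Proof of (\ref{eq:Jbound}).} The degrees are even, so assume $0<q<1$. With $t_0=1$ and $t_{M+1}=0$, the matrix $\Sigma_q$ is the convex combination $\sum_{a=0}^M(t_a^2-t_{a+1}^2)\Phi_a$. By convexity and (\ref{eq:deg}),
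\[
\ell(\Sigma_q)\le\sum_{a\ge1}t_a^2(\ell_a-\ell_{a-1})\le\kappa\int_{p_*}^\infty q^{2p}\frac{\dd p}p.
\]
For the other term of (\ref{eq:J}), note that
\[
\tr(\Sigma_q^{-1}\mathbf Q_a)\le\frac\Lambda\lambda\tr(\Phi_{a-1}^{-1}\mathbf Q_a)\le\frac\Lambda\lambda(\ell_a-\ell_{a-1}).
\]
Put $y=-\log q$. Since $1-t_a\le yp_a$, (\ref{eq:deg}) gives
\[
t_a(1-t_a)\le q^{p_*/2}\cdot2e\,yp(u)\,e^{-yp(u)/2}
\]
for $u\in[\ell_{a-1},\ell_a]$. Also $\int_0^\infty yp(u)e^{-yp(u)/2}\dd u\le2\kappa$. The second term of (\ref{eq:J}) is therefore at most
\[
\frac{8e\Lambda}\lambda\kappa q^{p_*/2}\le\kappa q^{p_*/2}\log\frac{p_*}4\le\kappa\int_1^{p_*/4}q^{2p}\frac{\dd p}p.
\]
Adding the two bounds,
\[
J(q)\le\kappa\int_1^\infty q^{2p}\frac{\dd p}p\le\kappa\sum_{p\ge1}\frac{q^{2p}}p=-\kappa\log(1-q^2).
\]

\emph{Step 4: The code.} Talagrand's inequality \cite{Tal} states that a Gaussian law $\gamma$ with covariance at most $\Lambda\mathbf I$ can be coupled with any law $\nu$ at mean squared distance at most $2\Lambda D(\nu\|\gamma)$. Apply it for each $F$, using the optimal coupling. By (\ref{eq:KL}), the true source block $S$, which is independent of $F$, is then coupled with $S'$ so that $E\|S-S'\|^2=o(k)$.

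The encoder draws $S'$ given $(S,F)$, draws $X$ from its posterior given $(S',F)$, and sends $U^n=\sqrt{nP}X$. The triple $(F,X,S')$ has the law of Step 1. In particular, $X$ is independent of $F$.

Receiver $i$ computes $X_i=V_i^n/\|V_i^n\|$ and outputs row $i$ of $\sum_aq_i^{p_a}F_a(X_i)$, where $q_i^2=P/(P+N_i)$. The pair $(X,X_i)$ is independent of $(F,Z)$, and $X\cdot X_i\to q_i$ in probability. So the distortion relative to row $i$ of $S'$ tends to
\[
1-\sum_aq_i^{2p_a}\mathbf Q_a(i,i).
\]
By Minkowski's inequality, the same holds relative to $S$. Keep only the indices $a$ that refine the first $i$ steps of the original chain. For an index in step $j$,
\[
q_i^{2p_a}\ge1-p_aN_i/P\ge1-Ae^{\ell(\Theta_j)/\kappa}N_i/P.
\]
This gives the stated distortions. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:excess}}
(a) Let $\mathbf T=\mathbf T_m(1/\min(f,\theta))=\mathbf I/\theta+\mathbf T_m(\mu)$. We have $\log\det(\mathbf T\Theta)\le\tr(\mathbf T\Theta)-m$ and $\log\det(\mathbf T\mathbf C_m)\ge2Rm$. Hence
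\[
\ell(\Theta)\ge2Rm+m-\tr\Theta/\theta-\tr[\mathbf T_m(\mu)\Theta].
\]
In terms of the Fourier coefficients $\mu_j$, which are bounded,
\[
\tr[\mathbf T_m(\mu)\mathbf C_m]=\sum_{|j|<m}(m-|j|)\mu_j\rho^{|j|}\le m\av{\mu f}+c.
\]
Since $\av{\mu f}=1-D/\theta$, the inequality follows. The leading $i\times i$ block of $\Theta_i$ has diagonal at most $D$. Applying the inequality to this block gives $x_i\ge-c$.

(b) Put $g=(f-\theta)^++d/(2m)$ and $z=f-g\ge d/2$. Write the two-sided sequence with spectrum $f$ as $S_j=G_j+Z_j$, where $G$ and $Z$ are independent stationary Gaussian sequences with spectra $g$ and $z$. For $i\ge1$, let $\Theta_i$ be the covariance of $S_{[1,m]}$ given $G_{\le i}$. Then $\Theta_i(i,i)=\av z\le D$ and $\Theta_m=\mathbf T_m(z)\succeq\frac d2\mathbf I$. By the chain rule,
\begin{equation}
\ell(\Theta_i)\le2I(S_{[1,i]};G_{\le i})+2I(S_{[i+1,m]};G_{\le i},Z_{\le i}). \label{eq:two}
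\end{equation}
The first term equals $\log(\det\mathbf C_i/\det\mathbf T_i(z))$. It is at most $2Ri+c$, because $\av{\log(f/z)}\le2R+1/m$.

In the second term, the conditional covariance of $S_{[i+1,m]}$ is at least $\frac d2\mathbf I$, since $Z$ has a white component of that variance. By $\log\det(\mathbf I+\mathbf X)\le\tr\mathbf X$, the term is at most $2/d$ times the total variance of the conditional means. That total is at most $\sigma(g)+\sigma(z)$, where
\[
\sigma(g)=\sum_{s\ge1}\mathrm{Var}\big(E[G_s|G_{\le0}]\big)
\]
and $\sigma(z)$ is defined likewise.

Let $g_j$ and $\tau_j$ be the Fourier coefficients of $g$ and $\log g$. The minimum-phase factor of $g$ is
\[
a(w)=\sum_{j\ge0}a_jw^j=\exp\Big(\frac{\tau_0}2+\sum_{j\ge1}\tau_jw^j\Big).
\]
As $\log g$ is Lipschitz, $\sum j^2\tau_j^2<\infty$. The Wold representation and Parseval's identity, with $w=e^{\mathrm i\omega}$, give
\[
\sigma(g)=\sum_{j\ge1}ja_j^2=\av{wa'\bar a}=\av{g\,wa'/a}=\sum_{j\ge1}j\tau_jg_j.
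\]
The derivative of $g$ has bounded variation and does not depend on $m$, so $|g_j|\le c/j^2$. The function $\log g$ is monotone on $[0,\pi]$, with variation at most $c\log m$, so $|\tau_j|\le c(\log m)/j$. Thus $\sigma(g)\le c\log m$. The same argument applies to $z$, and (\ref{eq:two}) gives the claim. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:flat}}
Fix an integer $t\ge1+1/\eta$. The interval $[K^{1-\eta},K]$ contains at least $\eta\log K/\log t-1$ consecutive powers of $t$. On them, $-c\le\xi\le c\log K$ by Lemma \ref{lem:excess}. So there are two consecutive powers $m$ and $M=tm$ with
\[
\xi(M)\le\xi(m)+O_\eta(1).
\]
Take an $M$-chain with mean excess at most $\xi(M)+1$. For each $0\le s\le M-m$, the matrices
\[
\Theta_i^{(s)}=(\Theta_{s+i})_{[s+1,s+m]},\qquad1\le i\le m,
\]
form an $m$-chain. For $s\ge1$, restrict $\Theta_{s+i}$ to $[1,s+m]$. Fischer's inequality and $\det\mathbf C_{s+m}=(1-\rho^2)\det\mathbf C_s\det\mathbf C_m$ then give
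\[
\ell(\Theta_{s+i})\ge\ell\big((\Theta_{s+i})_{[1,s]}\big)+\ell(\Theta_i^{(s)})+\log(1-\rho^2).
\]
The first term on the right is at least $2Rs-c$, by Lemma \ref{lem:excess}(a). So the $i$th excess of the shifted chain is at most $x_{s+i}+c$. This also holds for $s=0$, and we may take $c$ so large that all $x_j+c\ge0$.

Average the shifted chains over $s$. The result is an $m$-chain. By convexity, each of its excesses is at most
\[
\frac1{M-m}\sum_{j=1}^M(x_j+c)\le(1+\eta)(\xi(M)+1+c),
\]
which is at most $\xi(m)+c\eta\log K+O_\eta(1)$.

Finally, mix this chain, with weight $1-\eta$, and the chain of Lemma \ref{lem:excess}(b), with weight $\eta$. The mixture has $\Theta_m\succeq\frac{\eta d}2\mathbf I$. By convexity and $\xi(m)\ge-c$, its excesses obey the same bound with a larger $c$. For large $K$, the term $O_\eta(1)$ is below $\eta\log K$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:lag}}
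Realize the $m$-chain as in (\ref{eq:layers}), and put $\mathbf Q_j=\Theta_{j-1}-\Theta_j$. Let $G=G_1+\dots+G_m$. Let $Y_i$ be coordinate $i$ of $G_1+\dots+G_i$, which is the reconstruction of receiver $i$.

Apply Lemma \ref{lem:excess}(a) to $\Theta_m$. Its last two terms are nonnegative, so both are $O(\log m)$. Thus $E\,G^T\mathbf T_m(\mu)G=O(\log m)$ and
\[
E\|G-Y\|^2=\sum_i(\Theta_i-\Theta_m)(i,i)\le mD-\tr\Theta_m=O(\log m).
\]
Since $\mu$ is bounded, $E\,Y^T\mathbf T_m(\mu)Y=O(\log m)$. In terms of $\Pi(\omega)=E|\sum_jY_je^{\mathrm ij\omega}|^2$, we have
\begin{equation}
\av\Pi\le m,\qquad\av{\mu\Pi}=O(\log m). \label{eq:band}
\end{equation}

We now use the classical multistep predictor of Kolmogorov and Szeg\H{o} \cite{GS}. Fix $\omega_1\in(\omega_0,\pi)$ and $r_1\in(r,1)$. Let $\beta_1$ be (\ref{eq:beta}) evaluated at $(r_1,\omega_1)$. Let $u$ be the Poisson integral of the indicator of $\{\omega_1<|\omega|\le\pi\}$. Let $\Psi(w)=\sum_j\psi_jw^j$ be analytic in the unit disc, with $|\Psi|^2=m^{-u}$ and $\psi_0>0$. Its coefficients are real, and both $\Psi$ and $1/\Psi$ are bounded. On the unit circle, $|\Psi|^{-2}$ equals $1$ for $|\omega|<\omega_1$ and $m$ for $|\omega|>\omega_1$, where $\mu\ge\mu(\omega_1)>0$. So (\ref{eq:band}) gives
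\[
\av{\Pi/|\Psi|^2}=O(m\log m).
\]

On the circle $|w|=r_1$, the function $u$ is smallest at $w=r_1$, because the Poisson kernel is symmetric and decreasing. Integrating the kernel gives $u(r_1)=\beta_1$. Cauchy's estimate then yields $|\psi_j|\le r_1^{-j}m^{-\beta_1/2}$. Hence the partial sum $\Psi_s=\sum_{j<s}\psi_jw^j$ satisfies
\[
|\Psi_s|^2\le s^2r_1^{-2(s-1)}m^{-\beta_1}\quad\text{on }|w|=1.
\]

Extend $Y$ by zeros and pass it through the causal filter $\Psi_s/\Psi=1+O(w^s)$. The output at position $i$ is $Y_i$ plus a linear combination of the $Y_j$ with $j\le i-s$. These $Y_j$ depend only on $G_1,\dots,G_{i-s}$. So for $s\le i\le m$, the output contains coordinate $i$ of $G_{i-s+1}$ as an independent summand, and its variance is at least $\mathbf Q_{i-s+1}(i,i)$. By Parseval's identity,
\begin{align*}
\sum_{i=s}^m\mathbf Q_{i-s+1}(i,i)&\le\av{\Pi\,|\Psi_s/\Psi|^2}\\
&\le s^2r_1^{-2(s-1)}\,O(m^{1-\beta_1}\log m),
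\end{align*}
uniformly in $s$. Multiply by $r^{2(s-1)}$ and sum over $s\ge1$. The series converges because $r<r_1$, so $\sum_iL_i=O(m^{1-\beta_1}\log m)$. It remains to choose $(r_1,\omega_1)$ so close to $(r,\omega_0)$ that $\beta_1>\beta-\eta$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{BLT} S.~Bross, A.~Lapidoth, and S.~Tinguely, ``Broadcasting correlated Gaussians,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{TDS} C.~Tian, S.~Diggavi, and S.~Shamai, ``The achievable distortion region of sending a bivariate Gaussian source on the Gaussian broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{SV} R.~Soundararajan and S.~Vishwanath, ``Hybrid coding for Gaussian broadcast channels with Gaussian sources,'' in \emph{Proc. IEEE ISIT}, 2009.
\bibitem{BAL} H.~Behroozi, F.~Alajaji, and T.~Linder, ``On the performance of hybrid digital/analog coding for broadcasting correlated Gaussian sources,'' \emph{IEEE Trans. Commun.}, vol.~59, 2011.
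\bibitem{SCT} L.~Song, J.~Chen, and C.~Tian, ``Broadcasting correlated vector Gaussians,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015; arXiv:1503.02927.
\bibitem{KT} E.~K\"oken and E.~Tuncel, ``Joint source-channel coding for broadcasting correlated sources,'' \emph{IEEE Trans. Commun.}, vol.~65, 2017.
\bibitem{GT} Y.~Gao and E.~Tuncel, ``Separate source-channel coding for broadcasting correlated Gaussians,'' arXiv:1104.0230, 2011.
\bibitem{GT2} Y.~Gao and E.~Tuncel, ``Separate source-channel coding for transmitting correlated Gaussian sources over degraded broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{NT} J.~Nayak and E.~Tuncel, ``Successive coding of correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{TDS2} C.~Tian, S.~Diggavi, and S.~Shamai, ``Approximate characterizations for the Gaussian source broadcast distortion region,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011; arXiv:0906.3183.
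\bibitem{ACT} S.~Avestimehr, G.~Caire, and D.~Tse, ``On source-channel separation in networks,'' arXiv:0901.2082, 2009.
\bibitem{Ber} P.~Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, 1974.
\bibitem{GS} U.~Grenander and G.~Szeg\H{o}, \emph{Toeplitz Forms and Their Applications}. Univ. of California Press, 1958.
\bibitem{Rim} B.~Rimoldi, ``Successive refinement of information: Characterization of the achievable rates,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, 1994.
\bibitem{Fyo} Y.~V. Fyodorov, ``A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise,'' arXiv:1805.06982, 2018.
\bibitem{Bereyhi} A.~Bereyhi, B.~Loureiro, F.~Krzakala, R.~R. M\"uller, and H.~Schulz-Baldes, ``Secure coding via Gaussian random fields,'' arXiv:2205.08782, 2022.
\bibitem{SCP} E.~C. Song, P.~Cuff, and H.~V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
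\bibitem{Tal} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.
\end{thebibliography}

\end{document}
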